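# SHARP SAFEGUARDS FOR NON-QUASI-NEWTON UPDATES ON CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Byrd proved that two non-quasi-Newton methods converge on convex $C^2$ functions, given Wolfe line searches, bounded iterates and fixed safeguards on the curvature estimate. We replace their safeguards by weaker ones with a nonincreasing margin $\epsilon_k$, which may tend to zero. Under the same remaining assumptions, both methods converge whenever $\sum\epsilon_k^2=\infty$, and the error in the function value is $O(1/\sum_{j\le k}\epsilon_j^2)$. In two or more variables, with a sufficient decrease constant below $1/2$, divergence of this series is also necessary for convergence with all admissible curvature estimates. For the second method we show further that one of the two original safeguards is redundant and that the other cannot be dropped.

## 1. Introduction

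We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is convex and continuously differentiable. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A variable metric method keeps a symmetric positive definite matrix $B_k$ and sets

$$x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kB_k^{-1}g_k . \tag{1.2}$$

We always require the step-length $\alpha_k>0$ to satisfy the Wolfe conditions

$$f_{k+1}\le f_k+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k , \tag{1.3}$$

with $0<c_1<c_2<1$. The BFGS method imposes the quasi-Newton equation $B_{k+1}s_k=y_k$, where $y_k=g_{k+1}-g_k$. Powell (1976) proved its convergence on smooth convex functions, and Byrd, Nocedal and Yuan (1987) extended the analysis to the restricted Broyden class other than DFP.

Following Biggs (1971) and Yuan (1991), Yuan and Byrd (1995) ask instead that $s_k^TB_{k+1}s_k$ equal a given curvature estimate $\rho_k>0$. Cubic interpolation, for instance, suggests

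$$\rho_k=4g_{k+1}^Ts_k+2g_k^Ts_k-6(f_{k+1}-f_k). \tag{1.4}$$

They minimize a weighted norm of $B_{k+1}s_k-y_k$ within a class of rank-two corrections, and analyse the weights $I$ and $B_k^{-1}$. We call the resulting formulae, (3.3) and (3.14) in their paper, *update I* and *update II*. Put

$$\theta_k=\frac{\rho_k}{s_k^Ty_k},\qquad \Omega_k=\frac{(\rho_k-s_k^Ty_k)^2}{\rho_k\,s_k^TB_ks_k}. \tag{1.5}$$

For convex $f\in C^2$ and bounded iterates, their Theorem 3.1 gives $g_k\to0$ for update I if

$$0<\omega_1\le\theta_k\le\omega_2 \tag{1.6}$$

with constants $\omega_1,\omega_2$. Their Theorem 3.2 gives the same conclusion for update II if, in addition to (1.6),

$$\Omega_k\le\omega_3 \tag{1.7}$$

with a constant $\omega_3<1$. Both theorems allow any $\rho_k$ that meets these safeguards.

Related modifications of $y_k$ were studied by Zhang, Deng and Chen (1999) and by Al-Baali and Khalfan (2012). Update II replaces $y_k$ by a combination of $y_k$ and $B_ks_k$, as does the damping of Powell (1978), whose convergence on convex functions was analysed by Al-Baali (2014). These works give sufficient conditions for convergence. For the BFGS method on convex functions with Lipschitz gradient, Ding, Jin, Yang and Zhou (2026) obtained the bound $O(k^{-1/2})$ on the least gradient norm when $f$ is bounded below, and $O(1/k)$ on the error in $f$ when the level set is bounded. We know of no earlier necessary and sufficient condition for updates I and II.

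Let $\{\epsilon_k\}$ be a nonincreasing sequence in $(0,1]$. For update I we replace (1.6) by

$$\epsilon_k\le\theta_k\le1/\epsilon_k , \tag{1.8}$$

and for update II we replace both (1.6) and (1.7) by the single inequality

$$\theta_k(1-\Omega_k)\ge\epsilon_k . \tag{1.9}$$

The safeguards of Yuan and Byrd imply these conditions with a constant $\epsilon_k$. We prove that both of their theorems remain true, with an explicit rate, provided only that

$$\sum_{k=1}^\infty\epsilon_k^2=\infty . \tag{1.10}$$

For example, $\epsilon_k=k^{-1/2}$ is allowed. Conversely, let $c_1<1/2$ and let $\{\epsilon_k\}$ be any such sequence violating (1.10). Then each update can fail while its safeguard holds for all large $k$. Failure occurs in two variables, with exact line searches and a Hessian arbitrarily close to the identity.

Section 2 puts the updates in a convenient form. Section 3 proves the convergence results. It also shows that update II does not need (1.6) when $\omega_3<1$, and that $\omega_3=1$ is allowed when $\omega_1>1/2$. Section 4 gives the counterexamples, including one for every $\omega_3>1$ that uses the estimate (1.4) itself.

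## 2. The Update Formulae

Norms without a subscript are Euclidean. We use the notation

$$\eta_k=s_k^Ty_k,\quad \beta_k=s_k^TB_ks_k,\quad P_k=\frac{\|B_ks_k\|^2}{\beta_k},\quad u_k=\frac{y_k}{\eta_k},\quad v_k=-\frac{B_ks_k}{\beta_k}.$$

By (1.3), $\eta_k>0$. For a positive definite weight $W_k$, write $\|w\|_{W_k}^2=w^TW_kw$. Completing the square in formula (2.27) of Yuan and Byrd (1995) turns their update into

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{\beta_k}+\frac{z_kz_k^T}{\rho_k}, \tag{2.1}$$

where

$$z_k=\rho_ku_k-\sigma_k(u_k+v_k),\qquad \sigma_k=(\rho_k-\eta_k)\frac{(u_k+v_k)^TW_ku_k}{\|u_k+v_k\|_{W_k}^2}. \tag{2.2}$$

If $u_k+v_k=0$, we take $z_k=\rho_ku_k$. Since $(u_k+v_k)^Ts_k=0$, we always have $z_k^Ts_k=\rho_k$. Let $y_k^\circ$ be the component of $y_k$ that is $W_k$-orthogonal to $u_k+v_k$. Then (2.2) reads

$$z_k=(y_k-y_k^\circ)+\theta_ky_k^\circ . \tag{2.3}$$

Update I has $W_k=I$. Update II has $W_k=B_k^{-1}$, so that $(u_k+v_k)^TW_kv_k=0$ and

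$$z_k=y_k+(\rho_k-\eta_k)B_ks_k/\beta_k . \tag{2.4}$$

The first lemma records the usual BFGS identities, with $z_k$ in place of $y_k$.

**Lemma 2.1.** *If $B_k$ is positive definite and $\rho_k>0$, then $B_{k+1}$ is positive definite and*

$$\operatorname{Tr}(B_{k+1})=\operatorname{Tr}(B_k)-P_k+\frac{\|z_k\|^2}{\rho_k},\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{\rho_k}{\beta_k}. \tag{2.5}$$

*Proof.* The trace formula is immediate. The matrix $B_k^{-1/2}B_{k+1}B_k^{-1/2}$ is the sum of the orthogonal projector onto $(B_k^{1/2}s_k)^\perp$ and $B_k^{-1/2}z_kz_k^TB_k^{-1/2}/\rho_k$. It is therefore positive semidefinite, with determinant $(z_k^Ts_k)^2/(\rho_k\beta_k)=\rho_k/\beta_k>0$. ∎

**Lemma 2.2.** *Suppose that $\|y_k\|^2\le L\eta_k$. If $W_k$ has condition number at most $K$, then*

$$\|z_k\|^2/\rho_k\le KL\max\{\theta_k,1/\theta_k\}. \tag{2.6}$$

*For update II,*

$$\|z_k\|/\sqrt{\rho_k}\le\sqrt{\Omega_kP_k}+\sqrt{L/\theta_k}, \tag{2.7}$$

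*and if also $\Omega_k\le1-2b$ with $b>0$, then*

$$\|z_k\|^2/\rho_k\le(1-b)P_k+L/(b\theta_k). \tag{2.8}$$

*Proof.* The two terms in (2.3) are $W_k$-orthogonal. Hence $\|z_k\|_{W_k}\le\max\{1,\theta_k\}\|y_k\|_{W_k}$, which gives (2.6). The triangle inequality in (2.4) gives (2.7). By the Cauchy–Schwarz inequality, the square of the right side of (2.7) is at most

$$\Big(\frac{1-2b}{1-b}+b\Big)\Big((1-b)P_k+\frac{L}{b\theta_k}\Big).$$

The first factor is at most one, because $1-2b\le(1-b)^2$. ∎

## 3. Global Convergence Analyses

Throughout this section $f$ is convex and continuously differentiable, $B_1$ is symmetric positive definite, and the iterates satisfy (1.2), (1.3) and (2.1) with $\rho_k>0$. We suppose that $g_k\ne0$ for all $k$, since otherwise a minimizer has been found. We also assume that, for some constant $L$,

$$\|y_k\|^2\le L\eta_k\qquad\text{for all }k. \tag{3.1}$$

This holds if $f\in C^2$ and the iterates are bounded, because then $y_k=\bar G_ks_k$ for uniformly bounded positive semidefinite average Hessians $\bar G_k$. It also holds if $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$ (Nesterov, 2018, Theorem 2.1.5).

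Put $\delta_k=-g_k^Ts_k$ and $\zeta_k=\delta_k/\|g_k\|^2$. From $B_ks_k=-\alpha_kg_k$ we get $\beta_k=\alpha_k\delta_k$ and $P_k\zeta_k=\alpha_k$. Since $\eta_k\ge(1-c_2)\delta_k$,

$$\nu_k:=\frac{\beta_k}{\eta_k}\le\frac{P_k\zeta_k}{1-c_2}. \tag{3.2}$$

Fix $K\ge2$ and a nonincreasing sequence $\{\epsilon_k\}$ in $(0,1]$. Suppose that every iteration is of one of two kinds, which may be mixed freely:

**(A)** $W_k$ has condition number at most $K$, and (1.8) holds. This includes update I.

**(B)** Update II is used, and (1.9) holds.

Set $b_k=1$ in case (A) and $b_k=(1-\Omega_k)/2$ in case (B). By Lemma 2.2, both cases give

$$b_k\theta_k\ge\frac{\epsilon_k}{2},\qquad \frac{\|z_k\|^2}{\rho_k}\le(1-b_k)P_k+\frac{KL}{\epsilon_k}. \tag{3.3}$$

We use the nonnegative function $\psi(B)=\operatorname{Tr}(B)-\log\det B-n$ of Byrd and Nocedal (1989). Ding, Jin, Yang and Zhou (2026) derive their rates by applying it to $B_k/L$. We follow their one-step estimate and their passage to rates. To accommodate a vanishing margin, however, we rescale both the matrix and the function at every iteration. Let

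$$\lambda_k=\frac{\epsilon_k}{KL},\qquad \Phi_k=\epsilon_k^2\Big(\psi(\lambda_kB_k)+\frac n2\Big),\qquad M=\frac{2KL}{1-c_2}.$$

With $Y_k=\lambda_kb_kP_k$, relations (3.2) and (3.3) show that $\beta_k/\rho_k=\nu_k/\theta_k\le Y_kM\zeta_k/\epsilon_k^2$. Using (2.5), (3.3) and $\log t\le t-1$, we find

$$\psi(\lambda_kB_{k+1})-\psi(\lambda_kB_k)\le 1-Y_k+\log Y_k+\log\frac{M\zeta_k}{\epsilon_k^2}\le\frac{M\zeta_k}{\epsilon_k^2}-1. \tag{3.4}$$

For $0<t\le1$ we have $\psi(tB)\le\psi(B)+n\log(1/t)\le\psi(B)+\frac n2(t^{-2}-1)$. Taking $t=\epsilon_{k+1}/\epsilon_k$ and using $\psi\ge0$ gives

$$\Phi_{k+1}\le\epsilon_k^2\Big(\psi(\lambda_kB_{k+1})+\frac n2\Big)\le\Phi_k+M\zeta_k-\epsilon_k^2 . \tag{3.5}$$

We sum (3.5), and use $\Phi_{k+1}\ge0$ and $f_j-f_{j+1}\ge c_1\delta_j$. The result is

$$\sum_{j=1}^k\frac{f_j-f_{j+1}}{\|g_j\|^2}\ \ge\ E_k:=\frac{c_1(1-c_2)}{2KL}\Big(\sum_{j=1}^k\epsilon_j^2-\Phi_1\Big). \tag{3.6}$$

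This inequality yields the main convergence theorem.

**Theorem 3.1.** *Under the assumptions of this section, let $\{\epsilon_k\}\subset(0,1]$ be nonincreasing and let every iteration be of kind (A) or (B). Whenever $E_k>0$,*

$$\min_{j\le k}\|g_j\|^2\le(f_1-f_{k+1})/E_k . \tag{3.7}$$

*If $\sum\epsilon_k^2=\infty$ and $\{x_k\}$ is bounded, then $f$ has a minimizer $x^*$ and $g_k\to0$. In that case, with $R=\sup_j\|x_j-x^*\|$,*

$$f_{k+1}-f(x^*)\le R^2/E_k\qquad\text{whenever }E_k>0. \tag{3.8}$$

*Proof.* Inequality (3.7) follows at once from (3.6). Under the further assumptions, $\{f_k\}$ is bounded and $E_k\to\infty$, so $\liminf\|g_k\|=0$. Some cluster point $x^*$ is therefore stationary, and hence a minimizer. Because $f_k$ decreases, every cluster point is a minimizer, and so $g_k\to0$.

By convexity, $D_j=f_j-f(x^*)$ satisfies $0<D_j\le R\|g_j\|$. Thus

$$\frac{f_j-f_{j+1}}{\|g_j\|^2}\le R^2\,\frac{D_j-D_{j+1}}{D_j^2}\le R^2\Big(\frac1{D_{j+1}}-\frac1{D_j}\Big).$$

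Summing and applying (3.6) proves (3.8). ∎

For $g_k\to0$ it is enough that (A) or (B) hold for all large $k$, since the theorem can be applied from a later iterate. A constant $\epsilon_k$ gives both theorems of Yuan and Byrd, together with the rate $O(1/k)$.

For update II there are two further results, which Theorem 3.1 does not cover.

**Theorem 3.2.** *Under the assumptions stated at the start of this section, let update II be used and let $\{x_k\}$ be bounded. Then $g_k\to0$ in each of the following cases:*

*(i) (1.7) holds for all $k$ with $\omega_3<1$, with no other restriction on $\rho_k>0$;*

*(ii) (1.6) and (1.7) hold for all $k$ with $\omega_1>1/2$ and $\omega_3=1$.*

*Proof.* As above, it suffices to prove $\liminf\|g_k\|=0$. Suppose not. Then $\sum\zeta_k<\infty$ by (1.3). Put $\tau_k=\rho_k/\beta_k=\theta_k/\nu_k$. In both cases we shall find that $\operatorname{Tr}(B_k)=O(k^2)$, so that $\prod_{j\le k}\tau_j=O(k^{2n})$ by (2.5). The inequality between arithmetic and geometric means then gives

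$$\liminf_{k\to\infty}\frac1k\sum_{j=1}^k\tau_j^{-a}\ge1\qquad\text{for every }a>0. \tag{3.9}$$

We contradict this in each case.

(i) We have $\Omega_k=(1-\theta_k)^2/(\theta_k\nu_k)<1$. Treating $\theta_k\ge1/2$ and $\theta_k<1/2$ separately, we obtain $1/\theta_k\le2+4\nu_k$. Take $b=(1-\omega_3)/2$ in (2.8). Since $\zeta_k\to0$, (2.5) and (3.2) imply that

$$\operatorname{Tr}(B_{k+1})\le\operatorname{Tr}(B_k)-\tfrac12bP_k+2L/b$$

for large $k$. Hence $\operatorname{Tr}(B_k)$ and $\sum_{j\le k}P_j$ are $O(k)$. By (3.2) and the Cauchy–Schwarz inequality, $\sum_{j\le k}\sqrt{\nu_j}=O(\sqrt k)$. On the other hand,

$$\tau_j^{-1/4}\le(2\nu_j+4\nu_j^2)^{1/4}\le(2\nu_j)^{1/4}+\sqrt{2\nu_j}\le\tfrac12+\tfrac32\sqrt{2\nu_j}.$$

This contradicts (3.9) with $a=1/4$.

(ii) From (2.5), (2.7), $\theta_k>1/2$ and $P_k\le\operatorname{Tr}(B_k)$ we get

$$\operatorname{Tr}(B_{k+1})\le\big(\sqrt{\operatorname{Tr}(B_k)}+\sqrt{2L}\big)^2-(1-\Omega_k)P_k .$$

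Therefore $\operatorname{Tr}(B_k)=O(k^2)$, and summation gives $\sum_{j\le k}(1-\Omega_j)P_j=O(k^2)$.

Because $1/2<\omega_1\le\theta_j\le\omega_2$, there is $\kappa\in(0,1)$ with $|1-1/\theta_j|\le\kappa$ for all $j$. Let $J=\{j:\tau_j\le1/\kappa\}$. For $j\in J$ we have $\Omega_j=(1-1/\theta_j)^2\tau_j\le\kappa$, so $\sum_{j\in J,\,j\le k}P_j=O(k^2)$. Since $\tau_j^{-1}\le2\nu_j$, (3.2) and the Cauchy–Schwarz inequality give

$$\sum_{j\in J,\ m\le j\le k}\tau_j^{-1/2}\le Ck\Big(\sum_{j\ge m}\zeta_j\Big)^{1/2},$$

with $C$ independent of $m$ and $k$. As $m$ is arbitrary, the indices in $J$ contribute $o(k)$ to $\sum_{j\le k}\tau_j^{-1/2}$. Every other index contributes less than $\sqrt\kappa$. This contradicts (3.9) with $a=1/2$. ∎

## 4. Algorithm and Counterexamples

Each of (1.8) and (1.9) confines $\theta_k$ to an interval of positive numbers containing $1$. For (1.9) the endpoints are

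$$1+\tfrac12\nu_k\pm\sqrt{\tfrac14\nu_k^2+(1-\epsilon_k)\nu_k}. \tag{4.1}$$

The new safeguards can therefore be enforced by truncation.

**Algorithm 4.1.**

*Step 1.* Choose $x_1$, a symmetric positive definite $B_1$, and a nonincreasing sequence $\{\epsilon_k\}\subset(0,1]$ satisfying (1.10). Set $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise find $x_{k+1}$ from (1.2) and (1.3).

*Step 3.* Compute a curvature estimate, such as (1.4). Truncate it so that $\theta_k$ lies in the interval given by (1.8) for update I, or by (4.1) for update II.

*Step 4.* Form $B_{k+1}$ by (2.1), increase $k$ by one, and return to Step 2.

We now show that (1.10) cannot be weakened.

**Theorem 4.2.** *Let $c_1<1/2$ and $0<\kappa<1$, and let $\{\epsilon_k\}\subset(0,1]$ be nonincreasing with $\sum\epsilon_k^2<\infty$. For each of updates I and II there exist $f\in C^2(\mathbb R^2)$, initial data $x_1,B_1$, and numbers $\rho_k>0$ such that:*

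*(a) $\|\nabla^2f(x)-I\|\le\kappa$ for all $x$;*

*(b) every line search is exact and satisfies (1.3);*

*(c) the iterates are bounded and $\inf_k\|g_k\|>0$;*

*(d) for update I, (1.8) holds for all large $k$; for update II, (1.9) holds for all large $k$ and $\theta_k\to1/2$.*

We prescribe a spiral of iterates and fit a function to it by disjoint local corrections of $\frac12\|x\|^2$. Liu, Wang, Wen, Yuan and Zhang (2026) used this device against the DFP method with inexact searches. The representation of $B_k$ by successive gradients appears in the BFGS example of Mascarenhas (2014). The new ingredients are the scales, which adapt to any square-summable margin, and the two patterns of period three.

*Proof.* **1. Scales.** Put

$$\bar\epsilon_k=\frac1k\sum_{j=1}^k(\epsilon_j+j^{-2/3}),\qquad R_k=\sum_{j\ge k}\bar\epsilon_j^{\,2}.$$

Hardy's inequality states that $\sum_k(\frac1k\sum_{j\le k}a_j)^2\le4\sum_ka_k^2$ for $a_k\ge0$ (Hardy, Littlewood and Pólya, 1952). Hence $R_k$ is finite and tends to zero.

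The sequence $\bar\epsilon_k$ is nonincreasing, $k\bar\epsilon_k$ is increasing, and $\bar\epsilon_k\ge\epsilon_k+k^{-2/3}$. The terms with $k<j\le2k$ show that $R_{k+1}\ge k\bar\epsilon_k^{\,2}/4$. Thus consecutive terms of $\{\bar\epsilon_k\}$, and of $\{R_k\}$, have ratio $1+O(1/k)$. The same is then true of

$$\mu_k=R_k^{1/12},\qquad t_k=\bar\epsilon_k/\mu_k^3,\qquad h_k=\mu_kt_k .$$

We have $t_k^2=(R_k-R_{k+1})/\sqrt{R_k}\le2(\sqrt{R_k}-\sqrt{R_{k+1}})$. Also $\mu_kh_k=\bar\epsilon_k/\mu_k$, and $\bar\epsilon_k\le\mu_k^6$ gives $t_k^2\le\bar\epsilon_k$. Consequently

$$\mu_k\to0,\qquad \sum t_k^2<\infty,\qquad kt_k\to\infty,\qquad \epsilon_k+t_k^2+1/k=o(\mu_kh_k). \tag{4.2}$$

We number the iterations from a large index $k_0$. All estimates below are uniform in $k_0$.

**2. The function.** Let $\{N_k\}$ either be identically $1$, or take the values $2,2,-1$ for $k\equiv0,1,2\pmod3$. In parts 4 and 5 we choose sequences, independent of $k_0$, such that

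$$\phi_k=(N_k+o(1))t_k,\qquad w_k=O(h_k),\qquad \xi_k=O(h_k). \tag{4.3}$$

Starting from $a_{k_0}=0$ and $r_{k_0}=1$, set

$$a_{k+1}=a_k+\phi_k,\qquad r_{k+1}=r_k(\cos\phi_k+w_k\sin\phi_k).$$

Let $e_k=(\cos a_k,\sin a_k)^T$ and $e_k^\perp=(-\sin a_k,\cos a_k)^T$, and define

$$x_k=r_k(e_k+w_ke_k^\perp),\qquad g_k=\gamma_ke_k,\qquad \gamma_k=r_k(1+\xi_k).$$

Since $x_k^Te_{k+1}=r_{k+1}$, the step $s_k=x_{k+1}-x_k$ satisfies $g_{k+1}^Ts_k=0$. Its component along $e_{k+1}^\perp$ is $r_{k+1}w_{k+1}+r_k\sin\phi_k-r_kw_k\cos\phi_k$. It follows that

$$\delta_k=\eta_k=r_k^2(1+\xi_k)\,\phi_k(\phi_k+w_{k+1}-w_k)\,(1+O(t_k^2))>0, \tag{4.4}$$

$$\|x_k\|^2-\|x_{k+1}\|^2=(1+o(1))r_k^2\phi_k^2=(1+o(1))\delta_k . \tag{4.5}$$

For large $k_0$, therefore, $\|x_k\|$ decreases. Because $\sum t_k^2<\infty$, the numbers $r_k$, $\gamma_k$ and $\|x_k\|$ stay in $[1/2,2]$. This gives (c).

We claim that, for some $c>0$ independent of the large index $k_0$,

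$$\|x_k-x_j\|\ge ct_j\qquad(k\ne j). \tag{4.6}$$

Let $m=\lfloor1/(2t_j)\rfloor$, which is $o(j)$ by (4.2). For $0<|k-j|\le m$ we have $t_k=(1+o(1))t_j$ uniformly. The sum of any $l$ consecutive terms of $\{N_k\}$ has absolute value between $l/2$ and $2l$. Hence

$$(\tfrac12-o(1))t_j\le|a_k-a_j|\le1+o(1).$$

The polar angles of $x_k$ and $x_j$ differ from $a_k$ and $a_j$ by $o(t_j)$, so (4.6) holds in this range. If $|k-j|>m$, apply (4.5) to the $m$ steps next to $j$ on the side of $k$. As the norms are monotone, $\|x_k\|$ and $\|x_j\|$ differ by at least a fixed multiple of $mt_j^2$. This proves (4.6).

Take $\Upsilon\in C^\infty(\mathbb R^2)$ equal to $1$ near the origin and supported in the ball of radius $c/3$. Define

$$f(x)=\tfrac12\|x\|^2+\sum_{k\ge k_0}\Upsilon\Big(\frac{x-x_k}{t_k}\Big)(g_k-x_k)^T(x-x_k). \tag{4.7}$$

By (4.6) the terms of the series have disjoint supports. Since $\|g_k-x_k\|=O(\mu_kt_k)$, the $k$-th term has $C^2$ norm $O(\mu_k)$. The series thus converges in the $C^2$ norm, and (a) holds for large $k_0$.

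Moreover $f(x_k)=\frac12\|x_k\|^2$ and $\nabla f(x_k)=g_k$. Strict convexity and $g_{k+1}^Ts_k=0$ show that $x_{k+1}$ minimizes $f$ along the line of the step. By (4.5), $f_k-f_{k+1}=(\frac12+o(1))\delta_k$. As $c_1<1/2$, (b) holds for large $k_0$.

**3. The matrices.** If $B_ks_k$ is parallel to $g_k$, then $v_k=g_k/\delta_k$ and $u_k+v_k=g_{k+1}/\delta_k$. For either update, $z_k$ then depends only on $\rho_k$ and the data of part 2. Suppose that $\rho_k>0$ is chosen to make

$$z_k=\chi_kg_{k+2} \tag{4.8}$$

for a scalar $\chi_k$, which is nonzero because $z_k^Ts_k=\rho_k$. Take $p_{k_0}=p_{k_0+1}=1$ and $p_{k+2}=\chi_k^2/\rho_k$, and consider the positive definite matrices

$$B_k=p_kg_kg_k^T+p_{k+1}g_{k+1}g_{k+1}^T . \tag{4.9}$$

They satisfy $B_ks_k=-p_k\delta_kg_k$ and $\beta_k=p_k\delta_k^2$, so (1.2) holds with $\alpha_k=p_k\delta_k$. Formula (2.1) removes the first term of (4.9) and adds $p_{k+2}g_{k+2}g_{k+2}^T$, which gives $B_{k+1}$. Hence the spiral is a run of the method. It remains to arrange (4.8) and (d).

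**4. Update I.** Let $w_k=0$. For $k\equiv0,1,2\pmod3$ respectively, take

$$\phi_k=2t_k,\ 2t_k,\ -t_k,\qquad \xi_k=0,\ 2h_k,\ h_k .$$

By (2.3),

$$z_k=(\gamma_{k+1}-\gamma_k\cos\phi_k)\,e_{k+1}+\theta_k\gamma_k\sin\phi_k\,e_{k+1}^\perp .$$

Since $r_{k+1}=r_k\cos\phi_k$, this vector is parallel to $e_{k+2}$ when

$$\theta_k=\frac{\tan\phi_{k+1}}{\tan\phi_k}\cdot\frac{\xi_{k+1}-\xi_k}{1+\xi_k}.$$

In the three residue classes, $\theta_k/h_k$ tends to $2$, $1/2$ and $2$. For large $k_0$ we therefore have $\rho_k>0$ and

$$h_k/3\le\theta_k\le1 . \tag{4.10}$$

**5. Update II.** Here we take $N_k\equiv1$. By (2.4), $z_k=g_{k+1}-\theta_kg_k$. The identity $\sin(\phi_k+\phi_{k+1})e_{k+1}=\sin\phi_{k+1}\,e_k+\sin\phi_k\,e_{k+2}$ shows that (4.8) holds with

$$\theta_k=\frac{\gamma_{k+1}\sin\phi_{k+1}}{\gamma_k\sin(\phi_k+\phi_{k+1})},\qquad \chi_k=\frac{\gamma_{k+1}\sin\phi_k}{\gamma_{k+2}\sin(\phi_k+\phi_{k+1})}. \tag{4.11}$$

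In particular $\theta_k>0$ and $\theta_k\to1/2$. With $m_k=(1-\theta_k)^2/(\theta_k\delta_k)$ we have $\Omega_k=m_k/p_k$, and so

$$\Omega_{k+2}=\frac{m_{k+2}}{m_k}\Big(\frac{1-\theta_k}{\chi_k}\Big)^2 . \tag{4.12}$$

We choose $\phi_k$ and $\xi_k$ so that the product of (4.12) over three steps is less than one. We then choose $w_k$ to share this gain equally among the three steps.

For $(\mu,h)$ near $(0,0)$, with indices taken modulo $3$, put

$$(T_0,T_1,T_2)=(1,1+\mu,1),\qquad (G_0,G_1,G_2)=(1,1+h,1),$$

$$\Theta_i=\frac{G_{i+1}}{G_i}\,\frac{T_{i+1}}{T_i+T_{i+1}},\qquad X_i=\frac{G_{i+1}}{G_{i+2}}\,\frac{T_i}{T_i+T_{i+1}},\qquad Q_i=\Big(\frac{1-\Theta_i}{X_i}\Big)^2 .$$

From

$$1-\Theta_i=\frac{T_i}{T_i+T_{i+1}}\Big[1-\frac{T_{i+1}}{T_i}\Big(\frac{G_{i+1}}{G_i}-1\Big)\Big]$$

we find that $Q=(Q_0Q_1Q_2)^{1/3}$ satisfies

$$Q=\Big[\big(1-(1+\mu)h\big)\Big(1+\frac{h}{(1+\mu)(1+h)}\Big)\Big]^{2/3}=1-\tfrac43\mu h+O(\mu^2|h|+h^2). \tag{4.13}$$

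Define $M_0=1$ and $M_{i+2}=QM_i/Q_i$. This is consistent modulo $3$, by the definition of $Q$. Next let

$$\Lambda_i=C\,\frac{(1-\Theta_i)^2}{\Theta_iG_iT_iM_i},\qquad V_0=0,\qquad V_{i+1}=V_i+\Lambda_i-T_i ,$$

where $C=C(\mu,h)$ is fixed by $\sum_i\Lambda_i=\sum_iT_i$. Then $V_i$ also has period $3$. All these quantities are smooth functions of $(\mu,h)$ near the origin, where $\Theta_i=X_i=1/2$, $M_i=\Lambda_i=1$ and $V_i=0$.

Now set $\phi_k=t_kT_k$, $\xi_k=G_k-1$ and $w_k=t_kV_k$, evaluating the right sides at $(\mu_k,h_k)$. These sequences satisfy (4.3).

Write $\doteq$ for equality up to a factor $1+O(t_k^2+1/k)$. Over a bounded number of steps, $r_k$, $t_k$, $\mu_k$ and $h_k$ change only by such factors. Evaluate all the periodic quantities at $(\mu_k,h_k)$. For $j=k$ and $j=k+2$, formulae (4.4) and (4.11) give

$$\theta_j\doteq\Theta_j,\qquad 1-\theta_j\doteq1-\Theta_j,\qquad \chi_j\doteq X_j,\qquad \delta_j\doteq r_k^2t_k^2\,G_jT_j\Lambda_j .$$

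Hence $m_j\doteq M_j/(Cr_k^2t_k^2)$, and (4.12) becomes $\Omega_{k+2}\doteq M_{k+2}Q_k/M_k=Q$. By (4.2), (4.13) and $h_k=o(\mu_k)$,

$$\theta_k(1-\Omega_k)=\big(\tfrac23+o(1)\big)\mu_kh_k . \tag{4.14}$$

Finally, renumber the iterations from $1$. A fixed shift of the index changes $h_k$ and $\mu_kh_k$ by factors that tend to one. So (4.2), (4.10) and (4.14) give (d). ∎

The values $\rho_k$ in Theorem 4.2 are admissible, but they are not the values (1.4). The next example does use (1.4). It shows that (1.7) cannot be omitted, even when $\theta_k$ stays as close to $1$ as we please.

**Theorem 4.3.** *Let $c_1<1/2$ and $0<\omega_1<1<\omega_3$, and let $r\ge2$ be an integer. There is a convex $f\in C^r(\mathbb R^2)$ with bounded level sets on which a run of update II converges to a nonstationary point. In this run (1.3) holds, $\rho_k$ is given by (1.4), and $\omega_1\le\theta_k\le1$ and $\Omega_k\le\omega_3$ for all $k$.*

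*Proof.* Choose $\theta\in[\omega_1,1)$ with $(2+\theta)/6\ge c_1$. Put

$$\Gamma=\frac{\omega_3N}{N+1},\qquad \lambda=\Gamma^{-1/(r+1)},\qquad A=\frac{\lambda^r(1-\theta)}{\theta(N+1)},$$

with $N$ so large that $\Gamma>1$ and $A\le c_2$. We construct vectors and matrices of the form

$$g_k=(1,a_k)^T,\qquad n_k=(1,a_k+\Delta_k)^T,\qquad B_k=p_kg_kg_k^T+q_kn_kn_k^T,$$

starting from $x_1=0$, $a_1=0$ and $p_1=q_1=\Delta_1=1$. Given $\delta_k>0$, let $\ell_k=\delta_k/\Delta_k$ and $s_k=\ell_k(-a_k-\Delta_k,1)^T$. Then $n_k^Ts_k=0$, $g_k^Ts_k=-\delta_k$ and $B_ks_k=-p_k\delta_kg_k$. Thus (1.2) holds, and $B_{k+1}=q_kn_kn_k^T+z_kz_k^T/\rho_k$.

For odd $k$, take

$$\delta_k=\frac{1-A}{NA^2q_k},\qquad a_{k+1}=a_k+(1-A)\Delta_k,\qquad \theta_k=1 .$$

Then $g_{k+1}^Ts_k=-A\delta_k$, $z_k=y_k$ and $\Omega_k=0$. With $e=(0,1)^T$ we have $n_k=g_{k+1}+A\Delta_ke$ and $z_kz_k^T/\rho_k=NA^2q_k\Delta_k^2ee^T$. Comparing coefficients in the basis $g_{k+1},e$ shows that $B_{k+1}$ has the required form, with

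$$p_{k+1}=\frac{Nq_k}{N+1},\qquad q_{k+1}=\frac{q_k}{N+1},\qquad \Delta_{k+1}=(N+1)A\Delta_k .$$

For even $k$, take

$$\delta_k=\frac{(1-\theta)^2}{\theta\omega_3p_k},\qquad a_{k+1}=a_k+\Delta_k,\qquad \theta_k=\theta .$$

Then $g_{k+1}=n_k$, $g_{k+1}^Ts_k=0$, $z_k=g_{k+1}-\theta g_k$ and $\Omega_k=\omega_3$. Again $B_{k+1}$ has the required form, now with

$$p_{k+1}=q_k,\qquad q_{k+1}=\omega_3p_k,\qquad \Delta_{k+1}=\frac{\theta\Delta_k}{1-\theta}.$$

Combining the two steps gives, for every $k$,

$$\delta_{k+2}=\lambda^{r+1}\delta_k,\qquad \Delta_{k+2}=\lambda^r\Delta_k,\qquad \ell_{k+2}=\lambda\ell_k . \tag{4.15}$$

Since $\lambda<1$, the numbers $a_k$ increase to a finite limit $a_\infty$, and $x_k$ converges. The second coordinates $t_k$ of $x_k$ satisfy $t_{k+1}=t_k+\ell_k$ and increase to a limit $t_\infty$.

Choose nondecreasing $C^\infty$ functions $S_k$ on $[0,1]$ that depend only on the parity of $k$, equal $0$ near $0$ and $1$ near $1$, and have integral $(4-\theta_k)/6$. Define $H$, up to a constant, by

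$$H'(t)=a_k+(a_{k+1}-a_k)\,S_k\Big(\frac{t-t_k}{\ell_k}\Big),\qquad t_k\le t\le t_{k+1},$$

with $H'=0$ to the left of $t_1$ and $H'=a_\infty$ on $[t_\infty,\infty)$. Then $H$ is convex and $C^1$, and it is $C^\infty$ away from $t_\infty$. On the $k$-th interval $H^{(j+1)}=O(\Delta_k/\ell_k^j)$, which tends to zero for $1\le j\le r-1$ by (4.15). Hence $H\in C^r$.

The function $f(x)=x^{(1)}+H(x^{(2)})$ has $\nabla f(x_k)=g_k$ and

$$f_{k+1}-f_k=-\delta_k+\frac{4-\theta_k}{6}\,\eta_k .$$

Substitution in (1.4) gives $\rho_k=\theta_k\eta_k$, as required. Since $\eta_k\le\delta_k$, we have $f_k-f_{k+1}\ge(2+\theta_k)\delta_k/6\ge c_1\delta_k$. The second condition in (1.3) holds because $A\le c_2$. The gradient at the limit point is $(1,a_\infty)^T\ne0$.

To make the level sets bounded, add a smooth convex function of quadratic growth that vanishes on a ball containing all the iterates in its interior. ∎

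Both theorems extend to $n>2$: add half the squared norm of the other variables to $f$, start these variables at zero, and take $B_1$ block diagonal. We can now collect the results.

**Corollary 4.4.** *Let $n\ge2$ and $c_1<1/2$. Say that a safeguard guarantees convergence if $g_k\to0$ in every bounded run on a convex $C^2$ function in which (1.3) always holds and the safeguard holds for all large $k$.*

*(i) Let $\{\epsilon_k\}\subset(0,1]$ be nonincreasing. Each of (1.8) for update I and (1.9) for update II guarantees convergence if and only if $\sum\epsilon_k^2=\infty$.*

*(ii) Let $0<\omega_1<1\le\omega_2$. For update II, conditions (1.6) and (1.7) together guarantee convergence if $\omega_3<1$, or if $\omega_3=1$ and $\omega_1>1/2$. They do not if $\omega_3>1$, or if $\omega_3=1$ and $\omega_1<1/2$.*

*Proof.* Part (i) follows from Theorems 3.1 and 4.2. In part (ii), the positive statements follow from Theorem 3.2, and the case $\omega_3>1$ from Theorem 4.3. For the last case, the run of update II in Theorem 4.2 has $\theta_k\to1/2$ and $\Omega_k<1$ for large $k$. ∎

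In part (ii), the single case $\omega_3=1$, $\omega_1=1/2$ remains undecided.
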